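\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Nearly Message-Optimal Assignment on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents in a network holds items of $m\ge n$ colors, at most $p$ of each color. The agents must divide the colors evenly among themselves so that as few items as possible have to change hands. De Marco, Leoncini and Montangero gave a $3$-approximation algorithm for rings, and asked about other topologies and about the dependence on $p$. We determine the deterministic asynchronous message complexity of this problem, up to factors polylogarithmic in $m$, for every connected network, every $p$, and every approximation ratio $1+\eps$ with $0\le\eps\le m$. The agents know the topology, and local computation is unrestricted. The answer is an explicit formula in the sizes of the balls of the network. For polynomially bounded $p$, a constant ratio larger than one costs about $m$ times the average distance, the exact optimum costs about $mn$ on every network, and the formula gives the whole trade-off in between. In this range of $p$ the lower bound also holds for randomized algorithms, including synchronous ones that run in polynomial time.

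\medskip
\noindent{\bf keywords:} distributed computing; assignment problem; message complexity; network topology.
\end{abstract}

\section{Introduction}

The task studied in this paper is the following. Colored items are scattered among the agents of a network, and all items of one color must end up at one agent. Every agent is to be responsible for nearly the same number of colors, and the number of items that change hands should be as small as possible. For example, let one agent hold five red and four blue items, and let a second agent hold three red items. Giving red to the first agent and blue to the second moves seven items, whereas the opposite choice moves five.

We use the formalization of De Marco, Leoncini and Montangero~\cite{DLM}, with an arbitrary network in place of their ring. Let $G=(V,E)$ be a connected graph on $n\ge2$ agents, and let $1,\dots,m$ be the colors, where $m\ge n$. Agent $v$ holds $Q_{j,v}\in\{0,\dots,p\}$ items of color $j$, where $p\ge1$. We call these numbers the \emph{entries} of $v$. Put $k=\lfloor m/n\rfloor$ and $K=\lceil m/n\rceil$.

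\begin{definition}[Balanced Coloring]
A balanced coloring is a map $\pi:\{1,\dots,m\}\to V$ that gives $k$ or $K$ colors to each agent. Its cost and its gain are
\[
\Cost(\pi)=\sum_j\sum_{v\ne\pi(j)}Q_{j,v},\qquad \Gain(\pi)=\sum_jQ_{j,\pi(j)}.
\]
\end{definition}

The sum of cost and gain does not depend on $\pi$. We write $\OPT$ for the minimum cost.

\begin{definition}[Distributed Balanced Color Assignment]
Each agent starts with its own entries and outputs a set of colors. For $\eps\ge0$, the outputs are a $(1+\eps)$-approximation if they form a balanced coloring of cost at most $(1+\eps)\OPT$.
\end{definition}

\paragraph{Motivations.}
The problem arises when stored data must be regrouped by key under a load constraint. For $m=n$ and $\eps=0$ it is the classical assignment problem, with each row of the matrix at a different node.

For rings and $m$ polynomial in $n$, a $3$-approximation is obtained in~\cite{DLM} with $O(mn)$ messages in the synchronous case and $O(mn+n\log p/\log n)$ in the asynchronous case. The $\Omega(mn)$ lower bound given there concerns exact solutions. That paper leaves two questions: what happens on other topologies, and whether an asynchronous algorithm can avoid the dependence on $p$. We address both by asking how many messages a given accuracy costs on a given network.

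\paragraph{The model.}
Every agent knows $G$, its own position in $G$, $m$ and $\eps$. Our algorithm does not know $p$, while the lower bounds allow $p$ to be known. All agents start spontaneously and exchange messages of $O(\log n)$ bits over the links of $G$, which preserve order. Local computation is unrestricted. An asynchronous algorithm is event driven and must tolerate arbitrary finite delays. A synchronous algorithm proceeds in rounds and may draw conclusions from silence. A randomized algorithm may use shared coins and must succeed with probability at least $3/4$ on each instance. Message complexity is the worst case over instances, delays and coins.

Logarithms are in base two. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $m$ that do not depend on $G$, $p$ or $\eps$.

\paragraph{Outline of the results.}
Let $B(v,r)$ be the set of agents within distance $r$ of $v$, and define $B(C,r)$ in the same way for a set $C$. Radii are integers. The topology enters through one quantity.

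\begin{definition}\label{def:psi}
For $1\le\lambda\le n$, let
\[
\Psi_G(\lambda)=\sum_{v\in V}\ \sum_{\substack{r\ge0\\ |B(v,r)|\le n/2}}\min\Bigl\{\lambda,\frac{n}{|B(v,r)|}\Bigr\}.
\]
\end{definition}

Throughout the paper we set
\[
\lambda=\min\{n,\lceil1/\eps\rceil\},\qquad W=\min\{p,\lceil1/\eps\rceil\},
\]
with $\lambda=n$ and $W=p$ when $\eps=0$.

\begin{theorem}\label{thm:main}
For every connected network $G$, every $m\ge n$, every $p\ge1$ and every $0\le\eps\le m$, the deterministic asynchronous message complexity of finding a $(1+\eps)$-approximation is
\[
\widetilde\Theta\Bigl(\frac mn\,\Psi_G(\lambda)\log(2W)+n\log\log(4p)\Bigr).
\]
If $p$ is polynomial in $m$, this is $\widetilde\Theta(\frac mn\Psi_G(\lambda))$. In that case the complexity is the same for randomized algorithms, and for deterministic or randomized synchronous algorithms that take polynomially many rounds.
\end{theorem}

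The terms with $r=0$ and the inequality $|B(v,r)|\ge r+1$, which holds for every term of the sum, give
\begin{equation}\label{eq:range}
n\lambda\le\Psi_G(\lambda)\le n^2(1+\ln n).
\end{equation}
The table lists some cases of the theorem for polynomially bounded $p$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Network & Accuracy & Messages, in $\widetilde\Theta(\cdot)$\\ \hline
any & exact & $mn$\\
any & constant $\eps>0$ & $m\cdot(\text{average distance})$\\
ring or path & any & $mn$\\
$d$-dimensional grid, fixed $d$ & any & $m\,n^{1/d}\lambda^{1-1/d}$\\
polylogarithmic diameter & any & $m\lambda$\\ \hline
\end{tabular}
\end{center}

Thus on a ring the exact optimum is available for essentially the price of a $3$-approximation. On a hypercube a constant approximation saves a factor of about $n$. For the exact problem, a complete network is essentially no better than a ring.

The theorem also answers the question about $p$ for deterministic algorithms. For fixed $\eps>0$, the dependence on $p$ cannot be removed on any asynchronous network, but it is only doubly logarithmic. On synchronous networks it disappears (Corollary~\ref{cor:sync}).

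Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:alg} presents the algorithm and counts its messages. Section~\ref{sec:approx} establishes its approximation ratio and completes the proof of Theorem~\ref{thm:main}.

\section{Related problems and earlier work}\label{sec:related}

\paragraph{Matching.}
An optimal coloring is a maximum weight matching between colors and copies of agents. Blikstad et al.~\cite{BBEMN} showed that two parties can find such a matching with nearly linear communication, for polynomially bounded weights, by applying a cutting plane method to the dual program. See also~\cite{VWW,CJSY}. Our last phase is their method, run on a tree. We announce violated constraints without their weights, which keeps the cost linear in $\log W$.

Huang et al.~\cite{HRVZ} proved that $s$ players communicating point to point need $\Omega(sN)$ bits to find a constant approximation of a maximum matching on $N$ vertices. This essentially gives the lower bound in the first row of our table. Their instances hide a few useful edges among many useless ones, and Lemma~\ref{lem:fine} adapts this idea. Approximating the cost turns out to behave differently from approximating the gain: its complexity depends on both the accuracy and the network.

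\paragraph{General topologies.}
Tiwari~\cite{Tiwari} proved deterministic communication bounds for particular networks. Chattopadhyay, Radhakrishnan and Rudra~\cite{CRR} and Chattopadhyay and Rudra~\cite{CR} treated arbitrary networks by adding up lower bounds over cuts, as we do. They found functions governed by the cost of reaching a median, functions governed by the cost of a Steiner tree, and compositions governed by sums of such costs. Here a single problem passes from the first type to the second as $\eps$ decreases. Between the two it follows a \emph{rent-or-buy} network design cost, which we bound by random sampling in the manner of Gupta, Kumar and Roughgarden~\cite{GKR}. Optimality in time on every known topology is studied in~\cite{HWZ}.

\paragraph{Two direct approaches.}
We will see that each agent needs to contribute only $O(K\lambda)$ entries. One could send all of these to one agent. One could also leave them in place and run the cutting plane method on a spanning tree. Neither approach is optimal in general. On a square grid with $m=n$ and $\eps=n^{-1/2}$, both use about $n^2$ messages, while the true complexity is $\widetilde\Theta(n^{7/4})$.

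\section{Lower bound on message complexity}\label{sec:lower}

Most of this section is devoted to the following bound, which uses only entries $0$ and $1$.

\begin{theorem}\label{thm:lower}
Let $\eps\ge0$. Consider a randomized algorithm that finds a $(1+\eps)$-approximation on all instances with $p=1$ and at most $k\lambda$ nonzero entries per agent. If it is synchronous and takes at most $\tau$ rounds, its message complexity is
\[
\Omega\Bigl(\frac{k\,\Psi_G(\lambda)}{\log^3n\,\log(n\tau)}\Bigr).
\]
If it is asynchronous, the same bound holds with $\log m$ in place of $\log(n\tau)$.
\end{theorem}

Some limit on the rounds is needed, because a synchronous agent can encode any amount of data in a delay (see~\cite{PPS}).

An approximation algorithm may neglect a small group of agents, so a fixed distribution of instances need not force much traffic across every cut. We therefore first select many groups of agents, all surrounded by equally many cuts. We then build instances in which a constant fraction of the selected agents must be served well.

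\subsection{A family of cuts}

\begin{lemma}\label{lem:clusters}
There are a radius $r\ge0$, a number $1\le\kappa\le\lambda$, and nonempty sets $C_1,\dots,C_q\subseteq V$, called clusters, such that
\begin{itemize}
\item[(i)] the sets $B(C_t,r)$ are pairwise disjoint, and each has at most $n/2$ agents;
\item[(ii)] $\kappa|C_t|\le2n$ for every $t$;
\item[(iii)] $\kappa(r+1)\sum_t|C_t|=\Omega(\Psi_G(\lambda)/\log^3n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Classify the terms $(v,\rho)$ of $\Psi_G(\lambda)$ by the powers of two $a,s$ for which $a\le\rho+1<2a$ and $s/2<|B(v,\rho)|\le s$. Take the class with the largest sum, let $U$ be the set of agents occurring in it, and put $\kappa=\min\{\lambda,2n/s\}$. There are $O(\log^2n)$ classes, so
\[
\kappa a|U|=\Omega(\Psi_G(\lambda)/\log^2n).
\]
Every $v\in U$ satisfies $|B(v,a-1)|\le\min\{s,n/2\}$. Let $r=\lfloor(a-1)/(2\lceil\log n\rceil+1)\rfloor$, so that $r+1=\Omega(a/\log n)$.

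We now grow regions as in~\cite{Awerbuch}. Start with $U'=U$. While $U'$ is nonempty, choose $v\in U'$ and the least $h\ge0$ with
\[
|U'\cap B(v,2r(h+1))|\le2\,|U'\cap B(v,2rh)|.
\]
Make $U'\cap B(v,2rh)$ a cluster, and delete $B(v,2r(h+1))$ from $U'$.

The count more than doubles at each smaller value of $h$, so $h\le\log n$. Hence the $r$-neighborhood of the cluster lies in $B(v,a-1)$. Distinct clusters are more than $2r$ apart. This proves (i) and (ii). The clusters contain at least half of $U$, which proves (iii).
\end{proof}

Fix such clusters. The \emph{selected cuts} are the $q(r+1)$ sets $B(C_t,\rho)$ with $0\le\rho\le r$. If a link leaves $B(C_t,\rho)$, its inner endpoint is at distance exactly $\rho$ from $C_t$, and by (i) this endpoint determines $t$ and $\rho$. Therefore each link crosses at most two selected cuts.

\subsection{Information across one cut}

Fix a synchronous algorithm as in Theorem~\ref{thm:lower}. We may assume that no agent ever outputs more than $K$ colors. For $X\subset V$, let $\Pi_X$ list the messages exchanged between $X$ and $V\setminus X$, each with its round, link and direction. Once the coins are fixed, the behavior of either side is determined by its inputs and the messages it receives from the other side. Hence the inputs that produce a given value of $\Pi_X$ form a product set, and the outputs of a side are determined by its inputs and $\Pi_X$.

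The next lemma is the direct sum argument of Bar-Yossef et al.~\cite{BJKS}, adapted to outputs that are known to one side only. We use the Hellinger distance, defined by $h(\mu,\nu)^2=1-\sum_\omega\sqrt{\mu(\omega)\nu(\omega)}$, and three facts from~\cite{BJKS}. First, $h$ is a metric. Second, total variation distance is at most $\sqrt2\,h$. Third, if $\xi$ is a uniform bit and $\Pi$ has law $\mu_\xi$, then $I(\xi;\Pi)\ge h(\mu_0,\mu_1)^2$.

\begin{lemma}\label{lem:cut}
Let $Z$ be a random variable that includes the coins, and let $(x_j,y_j)$, $j\in J$, be pairs of bits, such that $Z$ and the pairs are mutually independent. Suppose that each pair takes each of the values $00$, $01$, $10$ with probability at least $\theta$. Suppose also that the inputs of $X$ are determined by $Z$ and the $x_j$, and the other inputs by $Z$ and the $y_j$.

For each $j$ choose an event about the outputs of $X$ and an event about the other outputs. Let $a_j(x,y)$ and $b_j(x,y)$ be their probabilities when $(x_j,y_j)$ is set to $(x,y)$, and put
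\[
d_j=\max\{|a_j(1,1)-a_j(1,0)|,\ |a_j(0,1)-a_j(0,0)|,\ |b_j(1,0)-b_j(0,0)|\}.
\]
Then the entropy of $\Pi_X$ satisfies $H(\Pi_X)\ge\frac{\theta}{10}\sum_jd_j^2$.
\end{lemma}

\begin{proof}
Generate each pair together with a label $D_j$. With probability $\theta$ the label is \emph{left}, $y_j=0$ and $x_j$ is uniform. With probability $\theta$ it is \emph{right}, $x_j=0$ and $y_j$ is uniform. Otherwise the pair is drawn from the remaining probability mass, and the label is the pair itself. Given $Z$ and $D=(D_j)$, all the bits are independent. Therefore
\begin{equation}\label{eq:sum}
H(\Pi_X)\ge\sum_jI(x_j,y_j;\Pi_X\mid Z,D).
\end{equation}

Fix $j$, and condition on $Z$ and on the labels other than $D_j$. Let $\mu_{xy}$ be the law of $\Pi_X$ when $(x_j,y_j)$ is set to $(x,y)$. The remaining bits of the two sides are independent, so the product structure gives $\mu_{xy}(\omega)=f_x(\omega)g_y(\omega)$ for some functions $f_x,g_y$. In particular $h(\mu_{00},\mu_{11})=h(\mu_{01},\mu_{10})$. Put $h_1=h(\mu_{00},\mu_{10})$ and $h_2=h(\mu_{00},\mu_{01})$. Then
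\[
h(\mu_{10},\mu_{11})\le h_1+h(\mu_{00},\mu_{11})\le2h_1+h_2.
\]
So each of the three pairs of laws relevant to $d_j$ has total variation distance at most $\sqrt2(2h_1+h_2)\le\sqrt{10(h_1^2+h_2^2)}$.

By the product structure again, the law of the inputs of $X$ given $x_j$ and $\Pi_X$ does not depend on $y_j$. Changing $y_j$ thus changes the probability of an event about the outputs of $X$ by at most the total variation distance between the two laws of $\Pi_X$. The symmetric statement holds for the other side. Averaging over the conditioning and using Jensen's inequality, we obtain $d_j^2\le10\,\E[h_1^2+h_2^2]$. By the third fact above, the $j$-th term of~(\ref{eq:sum}) is at least $\theta\,\E[h_1^2+h_2^2]$.
\end{proof}

\subsection{The hard instances}

Give each agent $k$ \emph{slots}, and let $M=nk$. Only the colors $1,\dots,M$ will have items. Any assignment of distinct colors to distinct slots extends to a balanced coloring. Put $\beta=1/100$.

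The first distribution has $\OPT=0$, so it applies to every approximation ratio.

\begin{lemma}\label{lem:coarse}
There is a distribution on instances with $p=1$ and at most $k$ nonzero entries per agent, under which $H(\Pi_X)=\Omega(k|X|)$ for every $X$ with $|X|\le n/2$.
\end{lemma}

\begin{proof}
Each color $j\le M$ independently does nothing with probability $1-\beta$, and otherwise picks a uniformly random slot. If a slot is picked by exactly one color, its agent gets one item of that color. Then $\OPT=0$, so a successful run leaves every item where it is.

Let $x_j$ indicate that $j$ picks a slot in $X$, and let $y_j$ indicate that it picks a slot outside $X$. Include in $Z$, for each color, a uniform slot on each side, to be used if that side is picked. Lemma~\ref{lem:cut} applies with $\theta=\beta|X|/n$. As the two events take ``an agent of $X$ outputs $j$'' and ``an agent outside $X$ outputs $j$''.

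A successful run assigns $j$, so $a_j(0,0)+b_j(0,0)\ge3/4$. If $j$ picks a slot, another color picks the same slot with probability at most $\beta$. Hence $a_j(0,1)$ and $b_j(1,0)$ are both at most $1/4+\beta$. It follows that $2d_j\ge1/4-2\beta$ for all $M$ colors, and so $H(\Pi_X)=\Omega(M|X|/n)$.
\end{proof}

The second distribution exploits the required accuracy. Each slot of a cluster has about $\kappa/20$ candidate colors. To find a useful one it must essentially solve set disjointness with agents that lie beyond all the cuts around the cluster.

\begin{lemma}\label{lem:fine}
Suppose that $\ell=\lfloor\kappa/20\rfloor$ is at least $1600$, and let $S=k\sum_t|C_t|$. There is a distribution on instances with $p=1$ and at most $k\lambda$ nonzero entries per agent, under which the entropies $H(\Pi_X)$ of the selected cuts add up to $\Omega((r+1)\ell S)$.
\end{lemma}

\begin{proof}
Fix a bijection between the colors $1,\dots,M$ and the slots. We call the slot of a color its \emph{home}.

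\emph{The lists.} Process the clusters in order. For $C_t$, call a color eligible if its home lies outside $B(C_t,r)$. By Lemma~\ref{lem:clusters}, at least $M/2$ colors are eligible and $\ell k|C_t|\le M/10$. Choose the $\ell k|C_t|$ eligible colors that earlier clusters have chosen least often. Split them into lists of $\ell$ colors, one list for each slot of $C_t$.

An \emph{option} is a pair $(\sigma,j)$ with $j$ on the list of the slot $\sigma$. There are $\ell S\le\ell M$ options in all. When $C_t$ is processed, the eligible colors have therefore been chosen at most $2\ell$ times on average, and the same holds for the colors that $C_t$ chooses. Consequently at most $4\ell^2S$ ordered pairs of distinct options share a color.

\emph{The items.} Each color $j\le M$ is independently \emph{blocked} with probability $\beta$. In that case the agent of its home gets one item of color $j$. Given the blocked colors, each option $(\sigma,j)$ is independently \emph{present} with probability $1/2$ if $j$ is blocked, and with probability $\beta/\ell$ otherwise. A present option gives one item of color $j$ to the agent of $\sigma$. No agent gets a color twice, and each has at most $k(\ell+1)\le k\lambda$ items.

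A present option whose color is not blocked is a \emph{prize}. It is \emph{won} if the agent of its slot outputs its color. The expected number of prizes is $P=(1-\beta)\beta S$.

\emph{Many prizes are won.} Call a prize $(\sigma,j)$ \emph{good} if the color with home $\sigma$ is not blocked, $\sigma$ has no other prize, and no other prize has color $j$. The expected numbers of prizes that violate these three conditions are at most
\[
\beta P,\qquad \beta P,\qquad 4\ell^2S(1-\beta)(\beta/\ell)^2=4\beta P,
\]
respectively. So at least $0.94P$ prizes are good in expectation.

We can send all blocked colors to their homes and, at the same time, all colors of good prizes to their slots. On the other hand, the gain of any balanced coloring is at most the number of blocked colors plus the number of prizes won. A successful run falls short of the maximum gain by at most $\eps\OPT$. It therefore wins at least as many prizes as there are good prizes, minus $\eps\OPT$.

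Sending the blocked colors home shows that $\OPT$ is at most the number of present options. Thus $\E[\OPT]\le\ell S(\beta/2+\beta/\ell)\le\beta\ell S$. Here $\lambda\ge2$, so $\eps\le2/\lambda$ and $\eps\ell\le1/10$. This gives $\eps\,\E[\OPT]\le0.11P$. The algorithm succeeds with probability at least $3/4$ on each instance, so the expected number of prizes won is at least
\begin{equation}\label{eq:won}
\tfrac34(0.94-0.11)P\ge P/2.
\end{equation}

\emph{Winning prizes needs information.} For an option $e=(\sigma,j)$, let $x_e$ indicate that $e$ is present and let $y_e$ indicate that $j$ is not blocked. Let $a_e(x,y)$ be the probability that the agent of $\sigma$ outputs $j$, given $(x_e,y_e)=(x,y)$. All options are equally likely to be prizes, so by~(\ref{eq:won}) the average of $a_e(1,1)$ is at least $1/2$. The agents of the clusters output at most $2S$ colors in all, so $\sum_e(\beta/2)\,a_e(1,0)\le2S$. The average of $a_e(1,0)$ is thus at most $4/(\beta\ell)\le1/4$. By convexity,
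\begin{equation}\label{eq:gap}
\sum_e\bigl(a_e(1,1)-a_e(1,0)\bigr)^2\ge\ell S/16.
\end{equation}

Now let $X=B(C_t,\rho)$ be a selected cut, and let $J$ be the set of options of $C_t$. Their colors are distinct, so their pairs $(x_e,y_e)$ are independent. Generate every other option by comparing an independent uniform number with $1/2$ or $\beta/\ell$, as appropriate. Let $Z$ consist of these numbers, the coins, and the blocked status of all colors that do not occur in $J$.

The set $X$ meets no other cluster and contains no home of a color occurring in $J$. Its inputs are therefore determined by $Z$ and the $x_e$, $e\in J$. The other inputs are determined by $Z$ and the $y_e$, $e\in J$. Lemma~\ref{lem:cut} with $\theta=\beta/2$ gives
\[
H(\Pi_X)\ge\frac{\beta}{20}\sum_{e\in J}\bigl(a_e(1,1)-a_e(1,0)\bigr)^2.
\]
Summing over $t$ and $\rho$ and using~(\ref{eq:gap}) proves the lemma.
\end{proof}

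\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Lemma~\ref{lem:fine} if $\kappa\ge32000$, and Lemma~\ref{lem:coarse} otherwise. In both cases we have one distribution under which the selected cuts satisfy
\begin{equation}\label{eq:total}
\sum_XH(\Pi_X)\ge c\,k\kappa(r+1)\sum_t|C_t|
\end{equation}
for an absolute constant $c>0$.

The list $\Pi_X$ is a string over an alphabet of size $A=(n\tau)^{O(1)}$, with one letter per message. For $0<\eta<1$, the weights $(1-\eta)(\eta/A)^{|\omega|}$ form a probability distribution on the strings $\omega$. By Gibbs' inequality,
\[
H(\Pi_X)\le\E|\Pi_X|\cdot\log(A/\eta)+\log\frac1{1-\eta}.
\]
Choose the constant $\eta$ so that the last term is at most $c/2$. Over the $q(r+1)$ selected cuts these terms add up to at most half of the right side of~(\ref{eq:total}). Each message crosses at most two selected cuts, so Lemma~\ref{lem:clusters}(iii) gives the synchronous bound.

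For an asynchronous algorithm, let every delay be one round. If the algorithm sends at most $m^3$ messages, it finishes within $m^3+1$ rounds and the synchronous bound applies. Otherwise the claim follows from~(\ref{eq:range}).
\end{proof}

\subsection{Large entries}

\begin{theorem}\label{thm:large}
On every connected network, a deterministic asynchronous $(1+\eps)$-approximation algorithm has message complexity
\begin{itemize}
\item[(a)] $\Omega(mn\log W/\log n)$, if $W\ge m^4$;
\item[(b)] $\Omega(n\log(\log_gp)/\log n)$, if $p\ge g^7$, where $g=\lceil(1+\eps)n\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
Both parts are fooling set arguments. Fix one execution for each instance. The \emph{history} of an agent is its sequence of send and receive events, with links and contents. Suppose that $v$ has the same history on instances $I$ and $I'$. Consider the \emph{hybrid} instance in which $v$ has its input from $I'$ and the others have theirs from $I$. It has an execution in which $v$ behaves as on $I'$ and the others behave as on $I$.

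There are $n^{O(h)}$ histories with at most $h$ events. So among $F\ge4$ distinct histories, at least half have $\Omega(\log F/\log n)$ events. Each message accounts for two events.

(a) Let $W_0=\lfloor(W-1)/(mn)\rfloor$, so that $W_0+1\ge\sqrt W$. On instances with entries at most $W_0$ we have $\eps\OPT<1$, and the algorithm must be exact. For each $x\in\{0,\dots,W_0\}^m$ with $x_1=0$, consider the instance in which every agent has the entries $x$.

Suppose that $v$ has the same history for $x$ and $x'$. The outputs on a hybrid partition the colors, so $v$ outputs the same set $Y$ for both. Let $d=x'-x$. In the hybrid where $v$ holds $x'$, the gain is $\sum_jx_j+\sum_{j\in Y}d_j$. Exchanging two colors cannot improve it, so $d_j\ge d_{j'}$ whenever $j\in Y$ and $j'\notin Y$. The opposite hybrid gives the reverse inequality. Hence $d$ is constant, and $d_1=0$ gives $x=x'$.

Every agent thus has $(W_0+1)^{m-1}$ distinct histories on this family. Averaging over the family and summing over the agents proves (a).

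(b) For $0\le t\le\lfloor\log_gp\rfloor$, let $I_t$ give every agent $g^t$ items of color $1$ and no other items. Suppose that $v$ has the same history on $I_t$ and $I_{t'}$, where $t<t'$. In the hybrid where $v$ holds $g^{t'}$ items, $\OPT=(n-1)g^t$, and moving the items of $v$ costs more than $(1+\eps)\OPT$. So $v$ outputs color $1$ on $I_{t'}$.

The histories of $v$ are therefore distinct on the instances where it does not get color $1$. For at least $n-1$ agents, these instances make up at least half of the family. Averaging proves (b).
\end{proof}

\section{A distributed nearly message-optimal algorithm}\label{sec:alg}

The algorithm shortens each agent's input, carries the shortened inputs to a subtree of the network, and solves the resulting instance exactly on that subtree. We count communication in \emph{words} of $O(\log m)$ bits, each word being charged once for every link it crosses.

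For a nonempty subtree $T$ of $G$ with $|T|$ links, define the rent-or-buy cost
\[
R(T)=n|T|+\lambda\sum_{v}\dist(v,T).
\]

\begin{lemma}\label{lem:tree}
Some subtree $T$ satisfies $R(T)\le6\,\Psi_G(\lambda)$.
\end{lemma}

\begin{proof}
Choose agents $v_1,\dots,v_\lambda$ independently and uniformly. Join each $v_{t+1}$ to $\{v_1,\dots,v_t\}$ by a shortest path, and let $T$ be a spanning tree of the union. With $b_{v,r}=|B(v,r)|/n$, put
\[
f(t)=\E\sum_v\dist(v,\{v_1,\dots,v_t\})=\sum_v\sum_{r\ge0}(1-b_{v,r})^t.
\]
The path from $v_{t+1}$ has expected length $f(t)/n$, and $f$ is nonincreasing. Therefore
\[
\E R(T)\le\sum_{t=1}^{\lambda-1}f(t)+\lambda f(\lambda)\le2\sum_{t=1}^{\lambda}f(t)\le2\sum_{v,r}\min\Bigl\{\lambda,\frac{1-b_{v,r}}{b_{v,r}}\Bigr\}.
\]
The terms with $b_{v,r}\le1/2$ contribute at most $2\Psi_G(\lambda)$.

For the others, let $\rho_v$ be the least radius with $b_{v,\rho_v}>1/2$. Two balls with more than $n/2$ agents intersect, so $\dist(u,v)\le\rho_u+\rho_v$. These terms thus contribute at most
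\[
4\sum_v\sum_{r\ge\rho_v}(1-b_{v,r})=\frac4n\sum_{u,v}\max\{0,\dist(u,v)-\rho_v\}\le4\sum_u\rho_u=4\Psi_G(1),
\]
which is at most $4\Psi_G(\lambda)$.
\end{proof}

At least half of the agents are at distance at least $\rho_v$ from $v$. Together with $\dist(u,v)\le\rho_u+\rho_v$, this shows that $\Psi_G(1)/n$ is within a constant factor of the average distance, as used in the introduction.

All agents compute the same tree $T$ minimizing $R(T)$, without communication. We call it the \emph{backbone} and write $R=R(T)$. They extend it by shortest paths to a spanning tree, rooted at an agent of $T$. The depth of $v$ is at most $\dist(v,T)+|T|$, so
\begin{equation}\label{eq:depth}
n-1\le\sum_v\mathrm{depth}(v)\le R.
\end{equation}

\subsection{Asynchronous network}

All communication uses the spanning tree, and an agent completes an upward step only after hearing from all its children. If $\eps>1$ we replace it by $1$, which leaves $\lambda$ and $W$ unchanged.

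\medskip
\noindent{\bf Algorithm {\tt Backbone}}

\medskip
\noindent\textbf{Phase 1.} This phase finds the order of magnitude of $\OPT$. It is skipped if $\eps=0$. Call an integer $t\ge0$ \emph{safe} if some balanced coloring has $\pi(j)=v$ whenever $Q_{j,v}\ge2^t$. Any integer above a safe one is safe. Let $t^*$ be the least safe integer, and put $u=2^{t^*}$. Directly from the definition,
\begin{equation}\label{eq:scale}
\OPT<mnu,\qquad\text{and}\qquad \OPT\ge u/2\ \text{ if }t^*>0.
\end{equation}

\begin{lemma}\label{lem:scale}
All agents can learn $t^*$ using $O(KR\log m+n\log m\log\log(4p))$ words.
\end{lemma}

\begin{proof}
Each agent lists its $K+1$ largest entries. If all of them are at least $2^t$, then $t$ is not safe. Otherwise the list contains every entry of that agent that is at least $2^t$. So the root can test a commonly known $t$ by collecting from each agent the colors of its listed entries that are at least $2^t$. By~(\ref{eq:depth}) a test takes $O(KR)$ words.

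It also follows that $t^*$ is either $0$ or the bit length of a listed entry. There are at most $3m$ listed entries. The agents test $0$ and then perform a binary search over the ranks of these bit lengths, which needs $O(\log m)$ tests.

Before a test they must all learn the bit length of a given rank, an integer at most $1+\log p$. They find it by doubling and then bisecting a common guess, in $O(\log\log(4p))$ steps. In each step they count, towards the root, the listed bit lengths that do not exceed the guess. The root then broadcasts the outcome of the comparison with the rank, which determines the next guess. A step takes $O(n)$ words.
\end{proof}

\noindent\textbf{Phase 2.} If $\eps=0$, let $Q'=Q$. Otherwise put
\[
L=K(1+\lceil2/\eps\rceil),\qquad U=2mnu,\qquad\delta=\max\{1,\lfloor\eps u/(4m)\rfloor\}.
\]
Each agent $v$ keeps its $\min\{L,m\}$ largest entries, breaking ties arbitrarily. It sets
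\[
Q'_{j,v}=\lfloor\min\{Q_{j,v},U\}/\delta\rfloor
\]
for the kept entries, and $Q'_{j,v}=0$ for the discarded ones. In either case, it sends its nonzero entries of $Q'$ to its nearest backbone agent along the spanning tree.

Each agent sends at most $3K\lambda$ entries. For $\eps>0$ we have $\delta\ge\eps u/(8m)$, so they are at most $\min\{p,16m^2n/\eps\}$. In all cases they are at most $16m^3W$. This phase therefore takes $O(KR\log(mW))$ words.

\medskip
\noindent\textbf{Phase 3.} The backbone finds a balanced coloring of maximum gain for $Q'$, as described in the next lemma. The root then sends each agent its colors, which takes $O(KR)$ words by~(\ref{eq:depth}).

We use two classical results. Egerv\'ary's theorem (see~\cite{Kuhn}) states that, in a bipartite graph with weights $w_{ab}\ge0$, the maximum weight of a matching equals the minimum of $|y|=\sum_ay_a$, summed over all vertices, among the vectors $y\ge0$ with $y_a+y_b\ge w_{ab}$ for all edges. Gr\"unbaum's theorem~\cite{Grunbaum} states that a hyperplane through the center of gravity of a convex body leaves at least a $1/e$ fraction of the volume on each side.

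\begin{lemma}\label{lem:exact}
Suppose that the entries $Q'_{j,v}$ of each agent $v$ are known to some backbone agent, and let $W'$ be the largest entry. The root can find a balanced coloring of maximum gain for $Q'$ using $O(m|T|\log(m(W'+2)))$ words.
\end{lemma}

\begin{proof}
The backbone agents first compute $W'$. Consider a complete bipartite graph with $N=nK\le2m$ vertices on each side. One side has $K$ copies of each agent. The other has the $m$ colors and $N-m<n$ dummies. A copy of $v$ and a color $j$ are joined with weight $Q'_{j,v}$. A dummy is joined with weight $W'+1$ to the last copy of each agent, and with weight $0$ to the other copies.

A perfect matching of maximum weight matches every dummy to a last copy. Otherwise some last copy would be matched to a color, and an exchange would increase the weight. The perfect matchings with this property describe exactly the balanced colorings, and their weight is the gain plus a constant. So it suffices to find a matching of maximum weight $\nu$ and complete it arbitrarily.

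The backbone agents maintain a common polytope $\Gamma$, initially $[0,W'+2]^{2N}$. In one step each of them computes the center of gravity $z$ of $\Gamma$. With one word in each direction on each link of $T$, they agree on an edge $ab$ with $z_a+z_b<w_{ab}$, or learn that none exists.
\begin{itemize}
\item If there is such an edge, they add it to a set $F$ and intersect $\Gamma$ with $\{y:y_a+y_b\ge z_a+z_b\}$.
\item Otherwise they record $z$ as \emph{feasible} and intersect $\Gamma$ with $\{y:|y|\le|z|\}$.
\end{itemize}
Neither $z$ nor a weight is transmitted. By Gr\"unbaum's theorem, the volume falls below $(4N)^{-2N}$ after $O(N\log(N(W'+2)))$ steps, and then they stop.

Let $\nu_F$ be the maximum weight of a matching in $F$. Let $y^*$ be an optimal vector in Egerv\'ary's theorem for the edge set $F$; its coordinates are at most $W'+1$. The cube $y^*+[0,1/(4N)]^{2N}$ lies in the initial polytope and is larger in volume than the final one. So some step removes a point $y$ of the cube. It cannot be a step of the first kind, since there $y_a+y_b\ge w_{ab}>z_a+z_b$. Hence some feasible $z$ satisfies
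\[
\nu\le|z|<|y|\le\nu_F+\tfrac12\le\nu+\tfrac12.
\]
The weights are integers, so $\nu_F=\nu$.

Let $z$ now be a recorded feasible point with least $|z|$. The slacks $z_a+z_b-w_{ab}$ are nonnegative, and on a maximum weight matching in $F$ they add up to at most $|z|-\nu<1/2$. The backbone agents report to the root which edges of $F$ have slack less than $1$, using $O(|F|\,|T|)$ words. For these edges the root knows that $w_{ab}=\lfloor z_a+z_b\rfloor$, and among them it finds a matching of weight $\nu$.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm {\tt Backbone} is deterministic, works on asynchronous networks, and finds a balanced coloring using
\[
O\Bigl(\frac mn\Psi_G(\lambda)\log(mW)+n\log m\log\log(4p)\Bigr)
\]
words. It takes a number of time units polynomial in $m$ and $\log p$.
\end{theorem}

\begin{proof}
Add the costs of the three phases, using $m|T|\le KR$, $W'\le16m^3W$ and Lemma~\ref{lem:tree}. The number of time units, each bounding one message delay, is at most the number of messages.
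\end{proof}

\subsection{Synchronous network}

As in~\cite{DLM}, a clock lets the agents pay for large entries with time.

\begin{corollary}\label{cor:sync}
On a synchronous network, the same coloring can be found using $O(\frac mn\Psi_G(\lambda)\log(mW))$ words, in a number of rounds polynomial in $m$ and $\log p$. For $\eps>0$ the number of words is bounded independently of $p$.
\end{corollary}

\begin{proof}
Only Phase 1 changes. Each agent sends the colors and the bit lengths of its $K+1$ largest entries to the root. A bit length $b$ crosses a link as two messages sent $b+1$ rounds apart. The root computes $t^*$ and broadcasts it in the same way. By~(\ref{eq:depth}) this takes $O(KR)$ words.
\end{proof}

\section{Approximation factor of Algorithm {\tt Backbone}}\label{sec:approx}

It remains to show that Phase 2 loses little. An agent can retain at most $K$ of its $L$ largest entries, so even the optimal coloring pays for the others. That payment covers the value of the discarded entries.

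\begin{theorem}\label{thm:approx}
Algorithm {\tt Backbone} finds a $(1+\eps)$-approximation.
\end{theorem}

\begin{proof}
For $\eps=0$ this is Lemma~\ref{lem:exact}. Let $0<\eps\le1$, let $\pi$ be the output, and let $\pi^*$ be optimal for $Q$. Put $\widehat Q_{j,v}=\min\{Q_{j,v},U\}$. A subscript will indicate the instance in which cost or gain is measured.

Let $s_v$ be the largest value $\widehat Q_{j,v}$ among the entries that $v$ discards, or $0$ if it discards none. An agent that discards an entry has $L$ entries of $\widehat Q$ that are at least $s_v$, and under $\pi^*$ it loses at least $L-K$ of them. Hence $(L-K)\sum_vs_v\le\OPT$, and
\[
K\sum_vs_v\le\frac\eps2\,\OPT.
\]
We also have $m(\delta-1)\le\frac\eps2\OPT$. Indeed, $\delta=1$ if $t^*=0$, and otherwise $m(\delta-1)\le\eps u/4$ and~(\ref{eq:scale}) applies.

Passing from $\widehat Q$ to $\delta Q'$ increases no entry. It lowers a kept entry by at most $\delta-1$, and a discarded entry of $v$ by at most $s_v$. Since $\pi$ maximizes the gain for $Q'$,
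\begin{align*}
\Gain_{\widehat Q}(\pi)&\ge\delta\,\Gain_{Q'}(\pi)\ge\delta\,\Gain_{Q'}(\pi^*)\\
&\ge\Gain_{\widehat Q}(\pi^*)-K\sum_vs_v-m(\delta-1)\ge\Gain_{\widehat Q}(\pi^*)-\eps\,\OPT.
\end{align*}
Equivalently,
\[
\Cost_{\widehat Q}(\pi)\le\Cost_{\widehat Q}(\pi^*)+\eps\,\OPT\le(1+\eps)\OPT.
\]
By~(\ref{eq:scale}) the last quantity is less than $U$. So $\pi$ pays for no entry that was capped at $U$, and $\Cost_Q(\pi)=\Cost_{\widehat Q}(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorems~\ref{thm:upper} and~\ref{thm:approx}, since a word takes $O(\log m)$ messages.

For the lower bound we treat the two terms separately. If $W<m^4$, then $\log(2W)=O(\log m)$ and Theorem~\ref{thm:lower} gives the first term. If $W\ge m^4$, it is given by Theorem~\ref{thm:large}(a) together with~(\ref{eq:range}).

Since $\eps\le m$, the number $g$ of Theorem~\ref{thm:large}(b) is at most $m^3$. That theorem gives the second term when $\log\log(4p)$ exceeds a sufficiently large constant times $\log\log(4m)$. Otherwise the second term is $\widetilde O(n)$, and by~(\ref{eq:range}) it is absorbed by the first.

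The lower bounds for randomized and synchronous algorithms are those of Theorem~\ref{thm:lower}.
\end{proof}

The same quantity governs the exact assignment problem on sparse matrices.

\begin{corollary}
Let $m=n$, let $p$ be polynomial in $n$, and let $1\le\Delta\le n$ be a known integer. On instances with at most $\Delta$ nonzero entries per agent, the asynchronous message complexity of finding a maximum weight assignment is $\widetilde\Theta(\Psi_G(\Delta))$, for both deterministic and randomized algorithms.
\end{corollary}

\begin{proof}
For the upper bound, choose the backbone with $\lambda=\Delta$, send all nonzero entries to it, and run Phase 3. For the lower bound, apply Theorem~\ref{thm:lower} with $\eps=1/\Delta$.
\end{proof}

\section{Conclusion}

We have determined, up to polylogarithmic factors, the deterministic asynchronous message complexity of balanced color assignment on every known network. The required accuracy fixes how many entries of each agent matter. The growth of the balls of the network then fixes how far those entries should travel before the agents begin to optimize jointly.

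Several questions remain. One is to remove the logarithmic gaps, and in particular to decide whether $O(mn)$ messages suffice for the exact optimum on a ring when $m$ and $p$ are polynomial in $n$. Another is the randomized complexity for very large $p$, since Theorem~\ref{thm:large} covers only deterministic algorithms. Finally, we have not tried to make the local computations efficient, and we do not know how closely the bounds can be matched by agents that must first discover the topology.

\begin{thebibliography}{99}

\bibitem{Awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32(4), 1985.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68(4), 2004.

\bibitem{BBEMN} J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay and D.~Nanongkai. Nearly optimal communication and query complexity of bipartite matching. \emph{FOCS}, 2022. arXiv:2208.02526.

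\bibitem{CRR} A.~Chattopadhyay, J.~Radhakrishnan and A.~Rudra. Topology matters in communication. \emph{FOCS}, 2014.

\bibitem{CR} A.~Chattopadhyay and A.~Rudra. The range of topological effects on communication. \emph{ICALP}, 2015. arXiv:1504.06602.

\bibitem{CJSY} Y.~Cheng, T.~Jiang, P.~Sawettamalya and H.~Yu. On the communication complexity of maximum matching and negative-weight shortest paths. arXiv:2607.05751, 2026.

\bibitem{DLM} G.~De Marco, M.~Leoncini and M.~Montangero. A distributed message-optimal assignment on rings. arXiv:1502.02427, 2015.

\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10(4), 1960.

\bibitem{GKR} A.~Gupta, A.~Kumar and T.~Roughgarden. Simpler and better approximation algorithms for network design. \emph{STOC}, 2003.

\bibitem{HWZ} B.~Haeupler, D.~Wajc and G.~Zuzic. Universally-optimal distributed algorithms for known topologies. \emph{STOC}, 2021. arXiv:2104.03932.

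\bibitem{HRVZ} Z.~Huang, B.~Radunovi\'c, M.~Vojnovi\'c and Q.~Zhang. Communication complexity of approximate maximum matching in the message-passing model. arXiv:1704.08462, 2017. Preliminary version in \emph{STACS}, 2015.

\bibitem{Kuhn} H.~W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval Res. Logist. Quart.} 2, 1955.

\bibitem{PPS} G.~Pandurangan, D.~Peleg and M.~Scquizzato. Message lower bounds via efficient network synchronization. \emph{Theoret. Comput. Sci.} 810, 2020.

\bibitem{Tiwari} P.~Tiwari. Lower bounds on communication complexity in distributed computer networks. \emph{J. ACM} 34(4), 1987.

\bibitem{VWW} S.~S. Vempala, R.~Wang and D.~P. Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.

\end{thebibliography}

\end{document}
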